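# A short proof of the error bounds for spectral filtering based reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral filtering estimates a data matrix from a noisy copy by projecting the copy onto its first $k$ principal directions. Guo, Wu and Li derived an upper bound for the error of this estimate from the perturbation theory of invariant subspaces. We give a short proof that rests on one entrywise inequality and cites no perturbation theorem. The original derivation identifies the data with their rank-$k$ truncation, and a $2\times2$ example shows that the printed bound can fail when the two differ. We prove the bound for the distance to that truncation, for all real data and noise for which its denominator is positive, and with a sharper first term. The printed bound follows for data of rank at most $k$, and for arbitrary data once the truncation error is added. The same entrywise inequality also gives the lower bound of Guo, Wu and Li.

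**Keywords** Privacy preserving · Spectral filtering · Eigengap · Error bound analysis

## 1 Introduction

A data owner can conceal a table $U$ by releasing $\tilde U=U+V$, where $V$ is noise [1]. If the attributes are strongly correlated, an attacker can remove much of the noise by keeping only the first $k$ principal components of $\tilde U$ [8, 10]. The privacy that remains depends on how close the resulting estimate $\hat U$ is to $U$.

The main theorem of Guo, Wu and Li [7, Result 2] bounds this distance from above. Its difficult step is to compare the principal subspaces of $U$ and $\tilde U$. They construct a perturbed invariant subspace by a theorem of Stewart, locate its eigenvalues to show that it is the principal one, and then pass from one eigengap to the other by Weyl's inequalities. Shorter routes are now available, and the shortest we know uses the curvature lemma of Vu and Lei [16].

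In this paper we show that the step can be done entry by entry. Two projections of equal rank differ by a matrix of trace zero. This allows us to shift the two covariance matrices *independently* until both eigengaps are centered at the origin. The inequality we need then holds for each matrix entry separately, and it only remains to sum. The resulting subspace inequality also follows from [16]; our contribution is the direct proof.

The theorem of [7] needs one correction. Its proof begins by approximating $U$ with its rank-$k$ truncation, and the error of this approximation is missing from the statement. We prove everything that the remaining steps of that proof assert, and we restore the missing term.

Section 2 fixes notation, and Sect. 3 states the bound precisely. Section 4 proves the upper and lower bounds. Section 5 gives examples, including one that shows the correction is necessary. Section 6 compares the proof with earlier ones, and Sect. 7 concludes.

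## 2 Preliminaries

All matrices are real, and $1\le k<n$ is fixed. As in [7], a tilde marks a perturbed quantity.

**Definition 1** Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and corresponding orthonormal eigenvectors $e_1,\dots,e_n$. Its *eigengap* and its *principal projection* are

$$\delta=\lambda_k-\lambda_{k+1},\qquad P_\chi=\sum_{i\le k}e_ie_i^{T}.$$

For a second symmetric matrix $\tilde A$, the quantities $\tilde\lambda_i$, $\tilde e_i$, $\tilde\delta$ and $P_{\tilde\chi}$ are defined in the same way. When eigenvalues are repeated, any choice of eigenvectors is allowed.

We write $\langle M,N\rangle=\operatorname{tr}(M^TN)$, $\|M\|_F=\langle M,M\rangle^{1/2}$, and $\|M\|_2$ for the operator norm. Besides the spectral theorem, we use three elementary properties.

1. The inner product can be computed with different orthonormal bases on the two sides. If $M_{ij}=\tilde e_i^{T}Me_j$ and $N_{ij}=\tilde e_i^{T}Ne_j$, then $\langle M,N\rangle=\sum_{i,j}M_{ij}N_{ij}$.
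2. $\langle M,N\rangle\le\|M\|_F\|N\|_F$ (Cauchy–Schwarz).
3. $\|MN\|_F\le\|M\|_2\|N\|_F$, $\|MN\|_F\le\|M\|_F\|N\|_2$ and $\|M\|_2\le\|M\|_F$.

## 3 Spectral analysis of the reconstruction method

### 3.1 Spectral filtering

Let $U,V\in\mathbb R^{m\times n}$ be arbitrary. Table 1 lists the matrices formed from them.

**Table 1** Symbols

| Symbol | Meaning |
|---|---|
| $\tilde U=U+V$ | Released data |
| $A=U^TU$, $\tilde A=\tilde U^T\tilde U$ | Covariance matrices |
| $E=\tilde A-A$ | Their difference, $V^TU+U^TV+V^TV$ |
| $\delta_E=\varepsilon_1-\varepsilon_n$ | Largest minus smallest eigenvalue of $E$ |
| $\hat U=\tilde UP_{\tilde\chi}$ | Spectral filtering estimate |
| $U_k=UP_\chi$ | Rank-$k$ truncated SVD of $U$ |

If $\operatorname{rank}U\le k$, then $Ue_j=0$ for every $j>k$, and so $U_k=U$.

### 3.2 The bound to be proved

Put

$$\Delta=\tilde\delta-\delta_E-\sqrt2\,\|E\|_F,\qquad \beta=\|\tilde U\|_F\,\frac{2\|E\|_F}{\Delta}+\|VP_\chi\|_F .$$

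Result 2 of [7] is printed as

$$\|\hat U-U\|_F\le\beta, \tag{1}$$

with the tacit assumption $\Delta>0$. Its proof opens with $\hat U-U\approx\tilde UP_{\tilde\chi}-UP_\chi$ [7, Eq. 5] and then estimates the right-hand side. The statement that this argument supports is therefore

$$\|\hat U-U_k\|_F\le\beta. \tag{2}$$

Inequality (1) is false for general $U$ (Example 1). We prove (2) under the sole assumption $\Delta>0$, with no restriction on the rank of $U$.

## 4 Bound analysis

### 4.1 Upper bound analysis

**Proposition 1** *Let $A,\tilde A\in\mathbb R^{n\times n}$ be symmetric, and put $E=\tilde A-A$ and $D=P_{\tilde\chi}-P_\chi$. Then*

$$\frac{\delta+\tilde\delta}{2}\,\|D\|_F^2\le\langle E,D\rangle. \tag{3}$$

*Proof* Since $\operatorname{tr}D=k-k=0$, adding any multiples of $I$ to $A$ and to $\tilde A$ changes neither side of (3). So we may assume that both eigengaps are centered at zero:

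$$\lambda_k=-\lambda_{k+1}=\delta/2,\qquad\tilde\lambda_k=-\tilde\lambda_{k+1}=\tilde\delta/2 .$$

Put $g=(\delta+\tilde\delta)/2$ and $w_{ij}=\tilde e_i^{T}e_j$. Multiplying $E$ and $D$ by $\tilde e_i^T$ on the left and $e_j$ on the right gives

$$E_{ij}=(\tilde\lambda_i-\lambda_j)\,w_{ij},\qquad D_{ij}=\begin{cases}w_{ij}&\text{if } i\le k<j,\\-w_{ij}&\text{if } j\le k<i,\\0&\text{otherwise.}\end{cases}$$

In the first case $\tilde\lambda_i-\lambda_j\ge g$, and in the second $\tilde\lambda_i-\lambda_j\le-g$. Hence $E_{ij}D_{ij}\ge gD_{ij}^2$ for all $i,j$. Summing gives (3). □

**Result 1** (Upper bound) Let $U,V\in\mathbb R^{m\times n}$. If $\delta+\tilde\delta>0$, then

$$\|\hat U-U_k\|_F\le\|\tilde U\|_2\,\frac{2\|E\|_F}{\delta+\tilde\delta}+\|VP_\chi\|_F. \tag{4}$$

If $\Delta>0$, then (2) holds, and

$$\|\hat U-U\|_F\le\beta+\|U-U_k\|_F. \tag{5}$$

In particular, (1) holds as printed when $\Delta>0$ and $\operatorname{rank}U\le k$.

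*Proof* By (3) and Cauchy–Schwarz, $\|D\|_F\le2\|E\|_F/(\delta+\tilde\delta)$. Together with the identity

$$\hat U-U_k=\tilde UP_{\tilde\chi}-(\tilde U-V)P_\chi=\tilde UD+VP_\chi,$$

this gives (4). If $\Delta>0$, then $\delta+\tilde\delta\ge\tilde\delta\ge\Delta$ and $\|\tilde U\|_2\le\|\tilde U\|_F$, so (4) implies (2). The triangle inequality gives (5). □

This completes the proof of the main theorem. It also shows that the terms $\delta_E$ and $\sqrt2\|E\|_F$ can be deleted from the denominator of $\beta$, leaving only the gap $\tilde\delta$, which the attacker observes.

The special noise models of [7, Corollaries 1 and 2] are handled in the same way. For correlated noise, one inserts $\|VP_\chi\|_F\le\|V\|_F$ in (4). For independent noise, [7] treats the sample cross-covariances as zero. We state this as an explicit hypothesis, since random noise generally satisfies it only approximately.

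**Corollary 1** *Suppose that $U^TV=0$ and $\tilde\delta>0$. Then*

$$\|\hat U-U_k\|_F\le\|\tilde U\|_2\,\frac{2\|V\|_F^2}{\tilde\delta}+\|VP_\chi\|_F .$$

*If also $V^TV=\lambda_VI$ for a scalar $\lambda_V$, then $\|\hat U-U_k\|_F=\sqrt{k/n}\,\|V\|_F$.*

*Proof* Here $E=V^TV$, so $\|E\|_F\le\|V\|_F^2$ and (4) gives the first claim. If $E=\lambda_VI$, then $\langle E,D\rangle=0$, and (3) forces $D=0$. Thus $\|\hat U-U_k\|_F^2=\|VP_\chi\|_F^2=k\lambda_V$, while $\|V\|_F^2=n\lambda_V$. □

*Remark* The slack between (4) and (2) extends the printed inequality (1) to data that are only close to rank $k$. For this remark alone we use Weyl's inequalities $\lambda_i+\varepsilon_n\le\tilde\lambda_i\le\lambda_i+\varepsilon_1$ [15]. They give $\delta\ge\tilde\delta-\delta_E\ge\Delta$, so $\delta+\tilde\delta\ge2\Delta$. When $\Delta>0$, the first term of (4) is therefore at most half the first term of $\beta$. Hence (1) holds whenever $\Delta>0$ and $\|U-U_k\|_F\le\|\tilde U\|_F\|E\|_F/\Delta$.

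### 4.2 Lower bound analysis

The lower bound [7, Result 3] is an instance of the Eckart–Young theorem [5], and it is deduced in [7] from Mirsky's theorem. It also follows from Proposition 1 with $\tilde A=0$.

**Result 2** (Lower bound) Every $B\in\mathbb R^{m\times n}$ of rank at most $k$, and in particular $B=\hat U$, satisfies

$$\|B-U\|_F\ge\|U_k-U\|_F .$$

*Proof* Choose an orthogonal projection $Q$ of rank $k$ with $BQ=B$. Every orthonormal basis is an eigenbasis of the zero matrix, so $Q$ is a principal projection of $0$. Applied to the pair $(A,0)$, inequality (3) gives $\langle A,P_\chi-Q\rangle\ge0$. Therefore

$$\|B-U\|_F^2\ge\|(B-U)(I-Q)\|_F^2=\langle A,I-Q\rangle\ge\langle A,I-P_\chi\rangle=\|U-U_k\|_F^2 .\qquad\square$$

For $\Delta>0$, the two results combine to

$$\|U-U_k\|_F\le\|\hat U-U\|_F\le\|U-U_k\|_F+\beta .$$

## 5 Examples

**Example 1** (The printed bound can fail) Take $k=1$, $U=\operatorname{diag}(10,1)$ and $V=\operatorname{diag}(0.1,-1)$. Then

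$$\hat U=\tilde U=\operatorname{diag}(10.1,0),\qquad E=\operatorname{diag}(2.01,-1),\qquad\tilde\delta=102.01,\qquad\delta_E=3.01 .$$

Thus $\|E\|_F<2.25$ and $\Delta>95$, which gives

$$\beta<10.1\cdot\frac{4.5}{95}+0.1<0.58,\qquad\text{whereas}\qquad\|\hat U-U\|_F=\sqrt{1.01}>1 .$$

The failure is not caused by a poor choice of $k$. The two strategies of [7] keep the eigenvalues of $\tilde A$ that are at least $\lambda_V$ or $2\lambda_V$, respectively. Both select $k=1$ here, whether $\lambda_V$ is read as the largest eigenvalue of $V^TV$ or of $E$.

**Example 2** (The added term is exact) Let $V=0$, $\delta>0$ and $\operatorname{rank}U>k$. Then $\beta=0$ and $\hat U=U_k\ne U$, so (5) is an equality. The coefficient of $\|U-U_k\|_F$ in (5) cannot be reduced.

**Example 3** (Proposition 1 is sharp) Let $A$ and $\tilde A$ be distinct orthogonal projections of rank $k$. Then $\delta=\tilde\delta=1$ and $E=D\ne0$, so (3) is an equality.

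## 6 Related work

Spectral attacks on additive noise are due to Kargupta et al. [10] and Huang et al. [8]. The bounds studied here, and the decomposition $\tilde UD+VP_\chi$, come from [7]. What we replace is the estimate of $D$. In [7] it takes Lemma 1 and Propositions 1 and 2, which rely in turn on Theorem V.2.8 and further results of Stewart and Sun [15].

A second route is the $\sin\theta$ theorem of Davis and Kahan [3]. Its denominator is a mixed gap such as $\tilde\lambda_k-\lambda_{k+1}$, which is usually converted to the gap of a single matrix by Weyl's inequalities, as in [4, Theorem 2.1]. Yu, Wang and Samworth [17] use the Hoffman–Wielandt theorem to obtain $\|D\|_F\le2\sqrt2\,\|E\|_F/\delta$.

Several ingredients of our proof belong to this tradition. The formula for $E_{ij}$ is classical; see, for example, [9, Eq. 4.10]. Centering is also standard, in the form of one shift common to both matrices [2, Sect. 2.3.4]. A sum in the denominator, as in (4), appears in Li's perturbation bound for polar factors [12]. This is related because, after centering, $2P_\chi-I$ is a polar factor of $A$.

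The closest work is the variational argument of Vu and Lei [16, Lemma 4.2 and Corollary 4.1], which already avoids Weyl's inequalities. Their curvature lemma states that

$$\frac{\delta}{2}\,\|P_\chi-Q\|_F^2\le\langle A,P_\chi-Q\rangle \tag{6}$$

for every orthogonal projection $Q$ of rank $k$. Li [13] attributes this inequality to Kovač-Striko and Veselić [11]. Adding (6) for $A$ to (6) for $\tilde A$ gives (3), so we do not claim (3) as a new inequality.

Reiss and Wahl [14, Lemma 2.6 and Eqs. 2.5, 2.20, 2.21] set out the variational route in a compact form, with a free centering parameter for $A$. Before Cauchy–Schwarz is applied, it has three steps:

1. Split $\langle A,P_\chi-P_{\tilde\chi}\rangle$ into two weighted sums of squared norms of products of projections.
2. Show that both unweighted sums equal $\frac12\|D\|_F^2$, which yields (6).
3. Pass from $A$ to $E$ by the optimality of $P_{\tilde\chi}$ for $\tilde A$, which is Fan's maximum principle [6] or a second use of (6).

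Centering both matrices at once replaces these steps by the scalar inequality $E_{ij}D_{ij}\ge gD_{ij}^2$. No maximum principle or curvature lemma has to be established first, and all that remains of step 2 is $\operatorname{tr}D=0$. Inequality (6) and Fan's principle instead come out as the case $\tilde A=0$. The saving over [14, 16] is modest compared with the saving over [7], since those arguments are already short. We have not seen this termwise proof in the literature, although an argument so elementary may have been noticed before.

## 7 Conclusion and future work

Both error bounds for spectral filtering follow from one inequality, which can be checked entry by entry once the two eigengaps are centered. When its denominator is positive, the upper bound of [7] holds for the distance to $U_k$. For the distance to $U$, it holds as printed when $\operatorname{rank}U\le k$, and in general with the additional term $\|U-U_k\|_F$.

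Our bounds are deterministic. Since $\operatorname{tr}D=0$, the right-hand side of (3) ignores the part of $E$ proportional to $I$, and for i.i.d. centered noise the mean of $E$ is exactly of this form. This suggests using (3) as a starting point for probabilistic disclosure bounds.
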